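\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}

\title{A tuning-free differentially private median\\ with optimal deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\eps,\delta)$-differentially private estimation of the median of a distribution whose density is at least $L$ within distance $r$ of the median and is otherwise arbitrary. Known finite sample guarantees over this class require the statistician to supply $L$ and $r$, a range for the median, or both. We construct an estimator that takes only the data and $(\eps,\delta)$ as input. It is affine equivariant and runs in $O(n\log n)$ time. For every $L$, $r$ and confidence level, its sample complexity is within a universal constant of that of the best private estimator that knows these quantities, provided $Lr\le1/4$ and $\delta\le\eps^2/64$. When $n\eps^2\gg\log(n/\delta)$, its deviations are sub-Gaussian with the optimal non-private constant. We also show that adaptation becomes impossible, at every sample size, if the density bound is weakened to the growth condition that suffices when the scale is known.

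\medskip
\noindent\textbf{Keywords:} Differential privacy, median, adaptive estimation, sub-Gaussian estimators, minimax lower bounds.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} limits how much the law of a published statistic can depend on any one record. Private estimators usually meet this requirement by adding noise whose size is set by prior information on the data, such as a range or a scale. When the data are confidential, that information may itself be unavailable.

For the median, the need for some prior restriction is a theorem. Bun, Nissim, Stemmer and Vadhan \cite{BNSV15} showed that no private algorithm can reliably return a point between the smallest and the largest entries of an arbitrary real data set. Positive results therefore restrict the distribution \cite{DL09,Smith11,KV18,AB19,TVZ20,ASSU23}. The question we address is whether the estimator must also be told the parameters of the restriction. For the model of Avella-Medina and Brunel \cite{AB19}, we show that it need not be told anything, and that only constant factors are lost.

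\subsection{Motivation}

Let $X_1,\dots,X_n$ be iid with median $m$ and with a density that is at least $L$ on $[m-r,m+r]$. By Hoeffding's inequality, the sample median has error at most
\begin{equation}\label{eq:nonprivate}
\sqrt{\frac{\log(2/\alpha)}{2nL^2}}
\end{equation}
with probability at least $1-\alpha$, as long as this quantity is less than $r$. The sample median does not use $L$, $r$ or $\alpha$, and the guarantee is unaffected by the position of $m$ and by the shape of the rest of the distribution.

Avella-Medina and Brunel \cite[Theorems 3 and 4]{AB19} gave two private estimators whose error is at most $\sqrt{2\log(8/\alpha)/(nL^2)}$ plus a remainder. One needs a bound $R$ on $|m|$. The other needs $L$, $r$ and $\alpha$, and its remainder is of order at least
\begin{equation}\label{eq:old}
\frac{\log(n)\log(1/\alpha)\log(1/(\alpha\delta))}{\eps^2nL}.
\end{equation}
In \cite{BA20} they improved the leading constant and removed the factor $\log n$. They pointed out that the dependence on $L$ and $r$ is a practical limitation, and asked whether the factor $\eps^{-2}$ is the price of having no range. Tzamos, Vlatakis-Gkaragkounis and Zadik \cite{TVZ20} treated pure privacy ($\delta=0$) with $L$, $r$ and $R$ all known, and found that the optimal sample size for accuracy $t$ is of order
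\begin{equation}\label{eq:TVZ}
\frac{\log(1/\alpha)}{L^2t^2}+\frac{\log(1/\alpha)}{\eps Lt}+\frac{\log(1+R/t)}{\eps Lr}.
\end{equation}
The mechanism analyzed by Asi and Duchi \cite{AD20} also has a privacy cost linear in $1/\eps$, given a range and a smoothing width. When $\delta>0$, general reductions from robust to private estimation \cite{LKO22,HKMN23,AUZ23} can dispense with the range, but they must be given an accuracy or a scale.

Some private estimators do work without a range or a scale, but their guarantees are not uniform over the present model. The analysis of Dwork and Lei \cite{DL09} is asymptotic and involves the density at the quartiles. The finite sample theorems of \cite{KV18,BGSUZ21} concern Gaussian or sub-Gaussian data. The sample sizes of Dong and Yi \cite{DY21} grow when the distribution moves away from the origin or has a narrow peak. Aliakbarpour, Silver, Steinke and Ullman \cite{ASSU23} need a known bound on a normalized variance of the central part of the distribution. A lower bound on the density controls none of these quantities. It fixes a mass $2Lr$, which may be very small, and leaves the remaining mass free to form clusters at arbitrarily many scales, even at the median.

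\subsection{Our contributions}

\begin{itemize}
\item We construct a private median whose only parameters are $\eps$ and $\delta$ (Theorem~\ref{thm:main}). Whenever $nLr\gtrsim\eps^{-1}\log(n/\delta)$, and for every $\alpha$ in the range considered in \cite{AB19}, its error is at most
\[
\max\left\{\sqrt{\frac{\log(48/\alpha)}{2nL^2}},\ \frac{8\log(48/\alpha)}{\eps nL}\right\}
\]
with probability at least $1-\alpha$. Compared with \eqref{eq:old}, the privacy term loses a factor $\eps^{-1}\log(n)\log(1/(\alpha\delta))$, and it plays no role until it exceeds the sampling term. A second bound covers the far tail. To our knowledge, this is the first private estimator with a finite sample guarantee, uniform over the model, that uses neither a range nor a scale.

\item We prove matching lower bounds for estimators that know $L$, $r$ and $\alpha$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sc}). On the whole real line, the counterpart of \eqref{eq:TVZ} is
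\begin{equation}\label{eq:nstar}
n^*=\frac{\log(1/\alpha)}{L^2t^2}+\frac{\min\{\log(1/\alpha),\log(1/\delta)\}}{\eps Lt}+\frac{\log(1/\delta)}{\eps Lr},
\end{equation}
and one estimator attains it for all $L,r,t,\alpha$ at once.

\item We show that adaptation is not a general consequence of being able to estimate at a known scale. Suppose that the distribution function is only required to move away from $1/2$ at rate $L$ near $m$. Then private sub-Gaussian estimation is still possible when $r$ is known. When $r$ is unknown, no private estimator can guarantee an error of even a fixed multiple of $r$ with probability greater than $n\delta$ (Theorem~\ref{thm:impossible}).
\end{itemize}

\section{Preliminaries}

\subsection{Definitions}

Two vectors $x,x'\in\R^n$ are \emph{neighbors} if they differ in at most one coordinate. Estimators are randomized and take values in $\R\cup\{\perp\}$. The output $\perp$ is a refusal to answer and counts as an infinite error.

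\begin{definition}
A randomized map $\M$ is $(\eps,\delta)$-differentially private if $\PP[\M(x)\in B]\le e^\eps\PP[\M(x')\in B]+\delta$ for all neighbors $x,x'$ and all measurable $B$.
\end{definition}

Unless stated otherwise, $n\ge2$, $\eps\in(0,1]$ and $\delta\in(0,1)$. We set
\begin{equation}\label{eq:k}
\beta=\frac\eps4,\qquad k=\left\lceil\frac4\eps\log\frac{8n}{\delta}\right\rceil,\qquad \ell=\lceil n/2\rceil,\qquad \ell'=n+1-\ell .
\end{equation}
Note that $k\ge12$, $\ell'\le\ell+1$ and $\ell'\le n/2+1$. Write $x_{(1)}\le\dots\le x_{(n)}$ for the order statistics of $x$ and $|J|$ for the length of an interval $J$.

\begin{definition}
The \emph{central intervals} of $x$ are $I_j(x)=[x_{(\ell-j)},x_{(\ell'+j)}]$ for $0\le j<\ell$, and $I_j(x)=\R$ for $j\ge\ell$. For $h,\rho>0$ and $u\in\R$, let
\[
A_x(h)=\#\{j\ge0:|I_j(x)|\le h\},\qquad
d_{x,\rho}(u)=\min\{j\ge0:\operatorname{dist}(u,I_j(x))\le\rho\}.
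\]
\end{definition}

The central intervals are nested and $I_0(x)$ is the set of sample medians. If $x,x'$ are neighbors, then $x_{(i-1)}\le x'_{(i)}\le x_{(i+1)}$, with $x_{(0)}=-\infty$ and $x_{(n+1)}=\infty$. This and the same relation with $x,x'$ exchanged give
\begin{equation}\label{eq:sens}
I_j(x')\subseteq I_{j+1}(x),\qquad |A_x(h)-A_{x'}(h)|\le1,\qquad |d_{x,\rho}(u)-d_{x',\rho}(u)|\le1 .
\end{equation}

\subsection{Background}

We use the exponential mechanism \cite{MT07} restricted to the outputs with a positive score. Restrictions of this kind appear in \cite{BNS13,BGSUZ21}. Let $q$ be a bounded measurable function on a measure space $(\Omega,\nu)$ with $0<\nu(q>0)<\infty$. We write $\EM_q$ for the probability measure whose density with respect to $\nu$ is proportional to $e^{\beta q}\one\{q>0\}$. We call $q$ \emph{admissible} if
\[
0<\nu(q>0)\le(n+1)\,\nu(q\ge k)<\infty .
\]

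\begin{lemma}\label{lem:EM}
If $q,q'$ are admissible and $|q-q'|\le1$ everywhere, then $\EM_q(B)\le e^{\eps/2}\EM_{q'}(B)+\delta/2$ for all measurable $B$.
\end{lemma}

The lower bounds use a form of the known group privacy inequality for iid samples \cite{BD14,KV18}. Put $\bar\eps=e^\eps-1$ and $\bar\delta=\delta/\bar\eps$. We write $\PP_P$ when $X=(X_1,\dots,X_n)$ is an iid sample from $P$, and $\TV$ for the total variation distance.

\begin{lemma}\label{lem:group}
If $\M$ is $(\eps,\delta)$-differentially private and $\TV(P,Q)\le p$, then for all measurable $B$,
\[
\PP_P[\M(X)\in B]+\bar\delta\le e^{np\bar\eps}\left(\PP_Q[\M(X)\in B]+\bar\delta\right).
\]
\end{lemma}

Finally, recall Hoeffding's bounds \cite{Hoe63}. If $N$ is binomial with $n$ trials and success probability at least $p$, then for all $\theta,a\ge0$,
\begin{equation}\label{eq:hoeffding}
\E e^{-\theta N}\le e^{-n\theta p+n\theta^2/8},\qquad \PP[N\le np-a]\le e^{-2a^2/n}.
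\end{equation}
All lemmas are proved in the Appendix.

\section{Median estimation}

\subsection{The estimator}

We work under the following condition on the law $P$ of $X_1$. It is implied by Assumption~1 of \cite{AB19}, and it also allows atoms.

\begin{assumption}\label{ass}
The point $m$ is a median of $P$, and there are $L,r>0$ such that $P(J)\ge L|J|$ for every interval $J\subseteq[m-r,m+r]$.
\end{assumption}

It follows that the median is unique, that $Lr\le1/2$, and that
\begin{equation}\label{eq:growth}
P\big((-\infty,m+u)\big)\ge\tfrac12+Lu\quad\text{and}\quad P\big((m-u,\infty)\big)\ge\tfrac12+Lu,\qquad 0<u\le r.
\end{equation}

A private scale is commonly obtained by binning, on a logarithmic grid, either the interquartile range \cite{DL09} or the differences between paired observations \cite{KV18,ASSU23}. Under Assumption~\ref{ass} the interquartile range can change by any factor when a few observations move. A random pair may fall in $[m-r,m+r]$ with probability only $(2Lr)^2$, whereas \eqref{eq:nstar} is linear in $1/(Lr)$.

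We use the lengths of all the central intervals instead. As $j$ grows, one endpoint of $I_j$ is the first to leave $[m-r,m+r]$. Just before it leaves, it has to pass at least of the order of $nLr$ observations, and during that time $|I_j|$ is comparable to $r$. So many central intervals have length of order $r$, however the free mass is placed. Other scales may share this property, and we aim for the smallest one. The selected scale may be far below $r$. This does no harm, because it is still an upper bound on $|I_k|$, which is all that privacy requires.

The estimator $\tilde m(x)$ is defined in two steps.

\medskip
\noindent\textbf{Step 1 (scale).} Draw $U$ uniformly from $[0,1)$ and let $h_i=2^{i+U}$ for $i\in\Z$. Let
\[
S_i(x)=A_x(h_i)-A_x(h_i/64)
\]
be the number of central intervals with length in $(h_i/64,h_i]$. Define a score on $\Z\cup\{\infty\}$ by
\[
q_x(i)=\frac12\min\Big\{S_i(x)-k,\ 5k-\max_{j<i}S_j(x)\Big\},\qquad
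q_x(\infty)=\frac12\Big(5k-\max_{j\in\Z}S_j(x)\Big).
\]
Draw $\tilde\imath$ from $\EM_{q_x}$, with $\nu$ the counting measure. If $\tilde\imath=\infty$, return $\perp$.

\medskip
\noindent\textbf{Step 2 (location).} Let $\rho=h_{\tilde\imath}/(2n)$. Return a draw from the Lebesgue density proportional to
\[
u\longmapsto e^{-\beta d_{x,\rho}(u)}\,\one\{d_{x,\rho}(u)<k\},
\]
that is, from $\EM_{k-d_{x,\rho}}$.

\medskip
Step 2 is the exponential mechanism for the median \cite{Smith11}, smoothed as in \cite{AD20} and restricted to deep points as in \cite{BGSUZ21}. Selecting a scale through the minimum of two opposing scores goes back to \cite{BNS13,NSV16}, and shifting a grid at random to obtain equivariance is a standard device, used for instance in \cite{KMRSSU23}. The new ingredients are the counts $S_i$, the fact that one of them is large under Assumption~\ref{ass}, and a tail bound for Step 2 that does not deteriorate as $\rho\to0$.

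\subsection{Privacy and deviations}

\begin{theorem}\label{thm:main}
The estimator $\tilde m$ is $(\eps,\delta)$-differentially private and can be computed with $O(n\log n)$ operations on real numbers. For $a\ne0$ and $b\in\R$, $\tilde m(ax+b)$ has the same law as $a\tilde m(x)+b$.

Let $X$ be an iid sample from a distribution satisfying Assumption~\ref{ass} with $nLr\ge80k$, and let $\alpha\in[8e^{-nL^2r^2/2},1]$. Then each of the following holds with probability at least $1-\alpha$:
\begin{align}
|\tilde m(X)-m|&\le\max\left\{\sqrt{\frac{\log(48/\alpha)}{2nL^2}},\ \frac{8\log(48/\alpha)}{\eps nL}\right\},\label{eq:a}\\
|\tilde m(X)-m|&\le\sqrt{\frac{\log(4/\alpha)}{2nL^2}}+\frac{k}{nL},\label{eq:b}\\
|\tilde m(X)-m|&\le\left(1+\frac{16k}{\eps n}\right)\sqrt{\frac{\log(48/\alpha)}{2nL^2}}.\label{eq:c}
\end{align}
\end{theorem}

The probability refers to both the sample and the internal draws. Since $\tilde m$ does not depend on $(L,r)$, the bounds hold for the most favorable pair that meets the hypotheses.

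\begin{proof}
The argument rests on three lemmas. The first makes no assumption on the data.

\begin{lemma}\label{lem:privacy}
The estimator $\tilde m$ is well defined and has the privacy, running time and equivariance stated in the theorem.
\end{lemma}

The second shows that Step 1 succeeds. Let $\G$ be the event that $X_{(\ell)}\le m+r/2$, that $X_{(\ell')}\ge m-r/2$, and that each of the intervals $[m-r,m-9r/16)$ and $(m+9r/16,m+r]$ contains at least $5k$ observations.

\begin{lemma}\label{lem:scale}
Under the hypotheses of the theorem, $\PP[\G^c]\le4e^{-nL^2r^2/2}$. On $\G$ we have $I_k(X)\subseteq[m-r,m+r]$, and every possible outcome of Step 1 satisfies $\tilde\imath<\infty$ and $\rho\le1/(nL)$.
\end{lemma}

The third treats the sampling error and the noise of Step 2 together.

\begin{lemma}\label{lem:tail}
Under the hypotheses of the theorem, for all $t\ge0$ and $\theta\in(0,\eps/4]$,
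\[
\PP\big[\{|\tilde m(X)-m|>t\}\cap\G\big]\le24\exp\left(-n\theta Lt+n\theta^2/8\right).
\]
\end{lemma}

By Lemma~\ref{lem:scale}, $\PP[\G^c]\le\alpha/2$. Put $\Lambda=\log(48/\alpha)$ and apply Lemma~\ref{lem:tail} with
\[
\theta=\min\{\sqrt{8\Lambda/n},\ \eps/4\},\qquad Lt=\frac{\Lambda}{n\theta}+\frac\theta8,
\]
for which its right side equals $\alpha/2$. If $\theta=\sqrt{8\Lambda/n}$, then $Lt=\sqrt{\Lambda/(2n)}$. Otherwise $\theta=\eps/4$ and $\theta/8\le\Lambda/(n\theta)$, so $Lt\le8\Lambda/(\eps n)$. This proves \eqref{eq:a}.

On $\G$, the output is within $1/(nL)$ of $I_{k-1}(X)$. Let
\[
s=\sqrt{\frac{\log(4/\alpha)}{2nL^2}}+\frac{k-1}{nL}\le\frac r2+\frac r{80}.
\]
If $X_{(\ell'+k-1)}>m+s$, then at most $n/2+k-1$ observations lie in $(-\infty,m+s]$. By \eqref{eq:growth} and \eqref{eq:hoeffding}, this has probability at most $\alpha/4$. The left endpoint of $I_{k-1}(X)$ is symmetric, and \eqref{eq:b} follows.

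If $\Lambda\le n\eps^2/128$, the maximum in \eqref{eq:a} is its first term, which gives \eqref{eq:c}. Otherwise $\sqrt{\Lambda/(2n)}\ge\eps/16$, and \eqref{eq:c} follows from \eqref{eq:b}.
\end{proof}

For $\log(48/\alpha)\le n\eps^2/128$, the bound \eqref{eq:a} is the non-private bound \eqref{eq:nonprivate} with $48$ in place of $2$. The bound \eqref{eq:c} is sub-Gaussian over the whole range of $\alpha$, with an inflation factor $1+O(\log(n/\delta)/(n\eps^2))$. A lower bound on $nLr$ is not displayed in \cite[Theorem 4]{AB19}. One is assumed in \cite{BA20}, and \eqref{eq:l1} below shows that no estimator can do without it.

\section{Discussion on optimality}

\subsection{Lower bounds when $L$ and $r$ are known}

The next result uses two-point and packing arguments, as \cite{TVZ20} did for $\delta=0$.

\begin{theorem}\label{thm:lower}
Let $Lr\le1/4$, $\alpha\in(0,1/2)$ and $0<t<\infty$. Let $\check m$ be an $(\eps,\delta)$-differentially private estimator, which may depend on $L,r,\alpha,t$. Suppose that $\PP_P[|\check m(X)-m|\le t]\ge1-\alpha$ for every $P$ that has a density and satisfies Assumption~\ref{ass} with these $L,r$. Then
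\begin{equation}\label{eq:l1}
nLr\ge\frac1{2\bar\eps}\log\left(1+\frac{1-\alpha}{\bar\delta}\right).
\end{equation}
If moreover $t<r/2$, then
\begin{equation}\label{eq:l2}
t\ge\frac1{2\bar\eps nL}\log\frac{1-\alpha+\bar\delta}{\alpha+\bar\delta}
\qquad\text{and}\qquad
t\ge(1-4Lt)\,\frac{\sqrt{1+2\log(1/(2\alpha))}-1}{2L\sqrt n}.
\end{equation}
The last inequality does not require privacy.
\end{theorem}

\begin{proof}
Take points $m_1,\dots,m_J$ at mutual distances greater than $2t$. Let $P_j$ have density $L$ on $[m_j-r,m_j+r]$ and spread a mass $1/2-Lr$ uniformly over each of two fixed intervals, one to the left and one to the right of all these windows. Then $P_j$ satisfies Assumption~\ref{ass} with median $m_j$, and $\TV(P_j,P_1)\le2Lr$. For some $j$ we have $\PP_{P_1}[|\check m-m_j|\le t]\le1/J$. Lemma~\ref{lem:group} gives $1-\alpha+\bar\delta\le e^{2nLr\bar\eps}(1/J+\bar\delta)$, and $J\to\infty$ yields \eqref{eq:l1}.

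Now let $s\in(t,r/2]$ and $p=2Ls\le1/4$. Let $P_+$ spread the masses $1/2-p$, $p$ and $1/2$ uniformly over $[-s-r,-s]$, $[-s,s]$ and $[s,s+r]$, and let $P_-$ be its mirror image. Their densities $f_\pm$ are at least $L$ on $[-s-r,s+r]$, their medians are $\pm s$, and $\TV(P_+,P_-)=p$. The event $\{\check m>0\}$ has probability at least $1-\alpha$ under $P_+$ and at most $\alpha$ under $P_-$. Lemma~\ref{lem:group} and $s\downarrow t$ give the first inequality in \eqref{eq:l2}.

For the second, put $c=\sqrt{1-2p}$, $\bar p=p/(1-2p)$ and $a=\int\sqrt{f_+f_-}=p+c$. Since $1-a=2p^2/(1+c)^2\le p^2/(2c)$ and $a\ge c$, we have $-\log a\le(1-a)/a\le\bar p^2/2$. Let $Y_1,\dots,Y_n$ be iid with the even density $\sqrt{f_+f_-}/a$. The function $\xi=\frac12\log(f_+/f_-)$ is odd and $|\xi|\le\bar p$, so $\E|\sum_i\xi(Y_i)|\le\sqrt n\,\bar p$. By Jensen's inequality,
\[
2\alpha\ge\int\min\{f_+^{\otimes n},f_-^{\otimes n}\}=a^n\,\E e^{-|\sum_i\xi(Y_i)|}\ge\exp\left(-n\bar p^2/2-\sqrt n\,\bar p\right).
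\]
Solve for $\sqrt n\,\bar p$ and let $s\downarrow t$.
\end{proof}

Letting $\delta\to0$ in \eqref{eq:l1} recovers the fact that pure privacy permits no uniform guarantee without a range. For $\delta>0$, the upper and lower bounds meet.

\begin{corollary}\label{cor:sc}
There are universal constants $c,C>0$ with the following property. Let $\delta\le\eps^2/64$, $\alpha\le1/8$, $Lr\le1/4$ and $0<t<r/2$, and define $n^*$ by \eqref{eq:nstar}. If $n\ge Cn^*$, then $\PP_P[|\tilde m(X)-m|\le t]\ge1-\alpha$ for all $P$ satisfying Assumption~\ref{ass} with these $L,r$. If $n<cn^*$, no $(\eps,\delta)$-differentially private estimator has this property.
\end{corollary}

\begin{proof}
Let $n\ge Cn^*$ with $C$ large. The first term of $n^*$ gives $\alpha\ge8e^{-nL^2r^2/2}$ and $\sqrt n\le nLt/\sqrt C$. From $\log(n\eps^2)\le\eps\sqrt n$ and $8/\eps^2\le1/\delta$ we get
\[
k\le9\eps^{-1}\log(1/\delta)+4\sqrt n .
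\]
With the third term of $n^*$, this gives $80k\le nLr$, so Theorem~\ref{thm:main} applies. If $\alpha\ge\delta$, the right side of \eqref{eq:a} is at most $t$. If $\alpha<\delta$, the right side of \eqref{eq:b} is at most $t$.

For the converse, note that $\eps\le\bar\eps\le2\eps$ and $\bar\delta\le\sqrt\delta/8$. With $\gamma=\max\{\alpha,\delta\}\le1/8$ we have $\alpha+\bar\delta\le\sqrt\gamma/2$. Thus the logarithm in \eqref{eq:l1} is at least $\frac12\log(1/\delta)$, and the first logarithm in \eqref{eq:l2} is at least $\frac12\log(1/\gamma)$. Also $1-4Lt\ge1/2$, and $\sqrt{1+2\log(1/(2\alpha))}-1$ is at least a constant times $\sqrt{\log(1/\alpha)}$. Hence each term of $n^*$ is at most a constant times $n$.
\end{proof}

The sub-Gaussian constant is sharp too. Suppose that $80k/n\le Lr\le1/4$, $\alpha\to0$, $\log(1/\alpha)=o(nL^2r^2)$ and $\log(n/\delta)=o(n\eps^2)$. Then the right side of \eqref{eq:c} is $(1+o(1))\sqrt{\log(1/\alpha)/(2nL^2)}$. By \eqref{eq:l2}, no estimator, private or not, improves on it by more than a factor $1+o(1)$.

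\subsection{The role of the density bound}

The non-private bound \eqref{eq:nonprivate} uses only the growth condition \eqref{eq:growth}. The same is true of \eqref{eq:b} if $r$ is known. Indeed, run Step 1 with $h_0=2r$, $S_0=A_x(2r)$ and $S_i=0$ for $i\ne0$. The proof of privacy is unchanged. The proof of \eqref{eq:b} goes through with $\G$ replaced by $\{I_{5k-1}(X)\subseteq[m-r,m+r]\}$, whose complement has probability at most $2\exp(-2n(15Lr/16)^2)$ by \eqref{eq:hoeffding}.

When $r$ is unknown, \eqref{eq:growth} is no longer enough. Let $\mathcal U$ be the set of distributions that have a symmetric unimodal density with center $m\in[0,1]$ and support $[m-r,m+r]$, for some $r\in(0,1]$. Each satisfies \eqref{eq:growth} with $L=1/(2r)$, because $u\mapsto P([m,m+u])$ is concave.

\begin{theorem}\label{thm:impossible}
For all $n\ge1$, $\eps>0$, $\delta\ge0$ and $M\ge1$, every $(\eps,\delta)$-differentially private estimator $\check m$ satisfies
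\[
\inf_{P\in\mathcal U}\PP_P\big[|\check m(X)-m(P)|\le M\,r(P)\big]\le n\delta .
\]
\end{theorem}

For $n\delta\le1$ the bound is attained by publishing a randomly chosen observation with probability $n\delta$, which is $(0,\delta)$-differentially private.

\begin{proof}
We reduce from the interior point problem. Let $\pi_{\eps,\delta}(N,T)$ be the supremum of $\min_z\PP[\min z\le\M(z)\le\max z]$ over the $(\eps,\delta)$-differentially private maps $\M$ from $\{1,\dots,T\}^N$ to $\{1,\dots,T\}\cup\{\perp\}$. The next lemma is a limiting form of the induction in \cite[Lemma 3.3]{BNSV15}, and our reduction is modeled on the same induction step.

\begin{lemma}\label{lem:IP}
For all $N\ge1$, $\eps>0$ and $\delta\ge0$, we have $\inf_T\pi_{\eps,\delta}(N,T)\le N\delta$.
\end{lemma}

Let $\pi$ be the infimum in the theorem, and fix positive integers $N,T,J$ and $b\ge2$. For $z\in\{1,\dots,T\}^N$ and $\mu\in\R$, let $P_{\mu,z}$ be the average of the uniform laws on $[\mu-b^{-z_j},\mu+b^{-z_j}]$, $1\le j\le N$. For $\mu\in[0,1]$ it belongs to $\mathcal U$, with $r=b^{-\min z}$. To define $\M(z)$, draw $\mu$ uniformly from $[0,1]$ and an iid sample $X$ of size $n$ from $P_{\mu,z}$. Return the largest $i\in\{1,\dots,T\}$ with $|\check m(X)-\mu|\le Mb^{-i}$, or $\perp$ if there is none.

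Changing one $z_j$ moves $P_{\mu,z}$ by at most $1/N$ in total variation. By Lemma~\ref{lem:group}, applied for each $\mu$, the map $\M$ is $(\eps_N,\delta_N)$-differentially private with $\eps_N=n\bar\eps/N$ and $\delta_N=(e^{\eps_N}-1)\bar\delta$.

With probability at least $\pi$, the output is an integer no smaller than $\min z$. The probability that it exceeds $w=\max z$ is at most $\int_0^1H(\mu)\,d\mu$, where
\[
H(\mu)=\PP_{P_{\mu,z}}[|\check m(X)-\mu|\le\gamma],\qquad\gamma=Mb^{-w-1}.
\]
For $1\le j\le J$, the intervals of radius $\gamma$ around the points $\mu+3j\gamma$ are disjoint, and $\TV(P_{\mu+3j\gamma,z},P_{\mu,z})\le3J\gamma b^w/2\le2JM/b$. Therefore
\[
\frac1J\sum_{j=1}^JH(\mu+3j\gamma)\le\frac1J+\frac{2nJM}b .
\]
Shifting the argument by $3j\gamma$ changes $\int_0^1H$ by at most $3JM/b$. So $\int_0^1H\le1/J+5nJM/b$, and
\[
\pi_{\eps_N,\delta_N}(N,T)\ge\pi-1/J-5nJM/b .
\]
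Let $b\to\infty$, then $J\to\infty$, and apply Lemma~\ref{lem:IP} to obtain $\pi\le N\delta_N$. Finally, $N\delta_N\to n\delta$ as $N\to\infty$.
\end{proof}

Every $P\in\mathcal U$ has mean $m$ and standard deviation at most $r$. Theorem~\ref{thm:impossible} therefore applies to means as well: when $n\delta$ is small, no private estimator is accurate to a fixed multiple of the unknown standard deviation over all distributions with finite variance.

\section{Conclusion}

Under a lower bound on the density near the median, approximate differential privacy requires no prior knowledge of location, scale or confidence level. One equivariant estimator has the optimal sample complexity \eqref{eq:nstar}, and it has the optimal sub-Gaussian constant once $n\eps^2\gg\log(n/\delta)$. The density bound and the growth condition \eqref{eq:growth} both give sub-Gaussian deviations at a known scale, but only the first permits adaptation.

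We have not optimized the constant in the condition $nLr\ge80k$, and the privacy terms of our bounds are optimal only up to constant factors. We do not know whether the best constant in those terms is larger for tuning-free estimators than for estimators that know $L$ and $r$.

\appendix
\section*{Appendix: Proofs of the lemmas}

\subsection*{Proof of Lemma \ref{lem:EM}}

Let $E=\{q>0\}$ and $E'=\{q'>0\}$, and let $Z,Z'$ be the two normalizing constants. On $E\setminus E'$ we have $q\le1$, while $Z\ge e^{\beta k}\nu(q\ge k)$. By admissibility and \eqref{eq:k},
\[
\EM_q(E\setminus E')\le\eta:=(n+1)e^{-\beta(k-1)}\le\frac{(n+1)e^{1/4}}{8n}\,\delta\le\frac\delta4 .
\]
In the same way $\EM_{q'}(E'\setminus E)\le\eta$, so $(1-\eta)Z'\le\int_{E\cap E'}e^{\beta q'}d\nu\le e^\beta Z$. Hence
\[
(1-\eta)\EM_q(B\cap E')\le(1-\eta)\frac{e^\beta Z'}{Z}\EM_{q'}(B)\le e^{2\beta}\EM_{q'}(B).
\]
It follows that $\EM_q(B)\le\EM_q(B\cap E')+\eta\le e^{2\beta}\EM_{q'}(B)+2\eta$.

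\subsection*{Proof of Lemma \ref{lem:group}}

The argument is valid for all $\eps>0$ and $\delta\ge0$. Let $g_i$ be the probability that $\M\in B$ when the first $i$ observations have law $P$ and the others have law $Q$. Let $\phi(y)$ be the same probability with the $i$th observation fixed at $y$. Privacy gives $\sup\phi-\inf\phi\le\bar\eps\inf\phi+\delta\le\bar\eps(g_{i-1}+\bar\delta)$. Therefore
\[
g_i-g_{i-1}=\int\phi\,d(P-Q)\le p\bar\eps\,(g_{i-1}+\bar\delta).
\]
So $g_i+\bar\delta\le e^{p\bar\eps}(g_{i-1}+\bar\delta)$, and we iterate over $i=1,\dots,n$.

\subsection*{Proof of Lemma \ref{lem:privacy}}

\emph{Step 1.} Since $U$ is independent of the data, we may fix it. Each of the $\ell$ bounded central intervals is counted in at most six of the $S_i$. Thus $\sum_iS_i\le6\ell$, and only finitely many $S_i$ are nonzero. A finite $i$ with $q_x(i)>0$ has $S_i>k$, so at most $6\ell/k+1\le n+1$ indices have a positive score. If some $S_i$ is at least $3k$, the smallest such $i$ has $q_x(i)\ge k$. If there is none, then $q_x(\infty)\ge k$. Hence $q_x$ is admissible for every $x$.

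Let $x,x'$ be neighbors. By \eqref{eq:sens}, $|S_i(x)-S_i(x')|\le2$ for all $i$, so $|q_x-q_{x'}|\le1$. Lemma~\ref{lem:EM} therefore applies to the laws $p_x,p_{x'}$ of $\tilde\imath$.

\emph{Step 2.} If $k\ge\ell$, no finite index has a positive score and the output is always $\perp$. Assume $k<\ell$. Then for every $x$ and every $i\in\Z$, the law $Q_{x,i}$ of Step 2 with $\rho=h_i/(2n)$ is well defined. Let $Q_{x,\infty}$ be the point mass at $\perp$.

Let $i\in\Z$ satisfy $p_x(i)>0$. Then $A_x(h_i)\ge S_i(x)\ge k+1$, which means that $|I_k(x)|\le h_i$. By \eqref{eq:sens}, $|I_{k-1}(y)|\le h_i$ for both $y=x$ and $y=x'$. For these $y$, the set $\{d_{y,\rho}<k\}$ has length at most $h_i+2\rho=2\rho(n+1)$, and the set $\{d_{y,\rho}=0\}$ has length at least $2\rho$. Both scores $k-d_{y,\rho}$ are thus admissible, and they differ by at most $1$. Lemma~\ref{lem:EM} gives
\[
Q_{x,i}(B)\le\min\{1,e^{\eps/2}Q_{x',i}(B)\}+\delta/2 ,
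\]
and this also holds for $i=\infty$. By integrating over level sets, the inequality of Lemma~\ref{lem:EM} for $p_x,p_{x'}$ extends to functions with values in $[0,1]$. Hence
\[
\sum_ip_x(i)Q_{x,i}(B)\le\sum_ip_x(i)\min\{1,e^{\eps/2}Q_{x',i}(B)\}+\frac\delta2\le e^\eps\sum_ip_{x'}(i)Q_{x',i}(B)+\delta .
\]

\emph{Running time.} We count logarithms, exponentials, rounding and uniform draws as single operations. After sorting $x$, the lengths $|I_j(x)|$ are in nondecreasing order. One pass then gives the at most $6\ell$ nonzero counts $S_i$ and their scores. The density in Step 2 is piecewise constant, with fewer than $2k\le n$ pieces in its support.

\emph{Equivariance.} The map $u\mapsto au+b$ sends $I_j(x)$ to $I_j(ax+b)$ and multiplies lengths by $|a|$. The random sets $\{h_i\}_{i\in\Z}$ and $\{|a|h_i\}_{i\in\Z}$ have the same law. So the two runs can be coupled in such a way that both return $\perp$, or else $\rho$ is multiplied by $|a|$. In the second case we use $d_{ax+b,|a|\rho}(au+b)=d_{x,\rho}(u)$.

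\subsection*{Proof of Lemma \ref{lem:scale}}

If $X_{(\ell)}>m+r/2$, at most $n/2$ observations lie in $(-\infty,m+r/2]$. By \eqref{eq:growth} and \eqref{eq:hoeffding}, this has probability at most $e^{-nL^2r^2/2}$. Put $K=nLr$. The number $N$ of observations in $(m+9r/16,m+r]$ is binomial with mean at least $7K/16$, and $5k\le K/16$. Therefore
\[
\PP[N<5k]\le7^{K/16}\,\E7^{-N}\le\exp\left(\frac{K\log7}{16}-\frac67\cdot\frac{7K}{16}\right)\le e^{-K/4}\le e^{-nL^2r^2/2},
\]
where we used $\log7<2$ and $Lr\le1/2$. The other two conditions in $\G$ are the mirror images of these, which proves the bound on $\PP[\G^c]$.

Now suppose that $\G$ holds. Let $N_+$ be the number of observations in $(-\infty,m+r]$, and put $j_+=N_+-\ell'$. Since $N_+\ge\ell+5k$, we have $j_+\ge5k-1$. The integer $j_+$ is the largest $j$ for which the right endpoint of $I_j(X)$ is at most $m+r$. Define $j_-\ge5k-1$ in the same way for the left endpoint and $m-r$. In particular $I_k(X)\subseteq[m-r,m+r]$.

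By symmetry, assume $j_+\le j_-$, and consider the $5k$ indices $j$ with $j_+-5k<j\le j_+$. For each of them, $I_j(X)\subseteq[m-r,m+r]$. Its right endpoint is one of the $5k$ largest observations in $(-\infty,m+r]$, so it exceeds $m+9r/16$. Its left endpoint is at most $X_{(\ell)}\le m+r/2$. Thus
\[
r/16<|I_j(X)|\le2r .
\]
Whatever the value of $U$, there is an index $i^*$ with $2r\le h_{i^*}<4r$. Then $h_{i^*}/64<r/16$, so $S_{i^*}\ge5k$. It follows that $q_X(i)\le0$ for all $i>i^*$, including $i=\infty$. Hence $\tilde\imath\le i^*$ and $\rho<2r/n\le1/(nL)$.

\subsection*{Proof of Lemma \ref{lem:tail}}

By equivariance we may take $m=0$. Put
\[
g(v)=e^{-n\theta Lv+n\theta^2/8},\qquad\tau=\frac1{n\theta L},\qquad s=t-\tau-\frac1{nL}.
\]
We will show that
\begin{equation}\label{eq:onesided}
\PP[\{\tilde m(X)>t\}\cap\G]\le(2+e^\theta)g(s).
\end{equation}
The right side equals $(2+e^\theta)e^{1+\theta}g(t)$, which is at most $12g(t)$ because $\theta\le1/4$. The estimator, Assumption~\ref{ass} and $\G$ are symmetric under reflection, and $\tilde m(X)\neq\perp$ on $\G$. So \eqref{eq:onesided} implies the lemma.

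If $s<0$, the right side of \eqref{eq:onesided} exceeds $1$. If $s+\tau\ge r$, the left side is zero, since $\tilde m(X)\le r+1/(nL)$ on $\G$ by Lemma~\ref{lem:scale}. Assume from now on that $0\le s<r-\tau$. Let $z=X_{(\ell')}$ and $y=\max\{z,0\}$. If $z>s$, at most $n/2$ observations lie in $(-\infty,s]$. Markov's inequality, \eqref{eq:growth} and \eqref{eq:hoeffding} give
\begin{equation}\label{eq:z}
\PP[z>s]\le g(s).
\end{equation}

\emph{The noise, given the data.} Fix a sample in $\G\cap\{z\le s\}$ and an outcome of Step 1. For $v\ge z$,
\[
d_{X,\rho}(v+\rho)=D(v):=\#\{i\ge\ell':X_{(i)}<v\}.
\]
So the unnormalized density of $\tilde m(X)-\rho$ at $v\ge z$ is $w(v)=e^{-\beta D(v)}\one\{D(v)<k\}$. This function is nonincreasing, and it vanishes for $v>r$ by Lemma~\ref{lem:scale}. The normalizing constant $Z$ is at least $\int_y^{y+\tau}w\ge\tau w(y+\tau)$.

For $v\ge y$, let $N_v$ be the number of observations in $[y+\tau,v+\tau)$. All of them exceed $z$, so $N_v=D(v+\tau)-D(y+\tau)$. Since $\theta\le\beta$,
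\[
w(v+\tau)\le w(y+\tau)e^{-\theta N_v}\le\frac Z\tau e^{-\theta N_v}.
\]
As $\rho\le1/(nL)$, the event $\tilde m(X)>t$ implies $\tilde m(X)-\rho>s+\tau$. Its conditional probability is therefore at most
\begin{equation}\label{eq:cond}
\frac1\tau\int_s^{r-\tau}e^{-\theta N_v}\,dv .
\end{equation}
This bound does not involve the outcome of Step 1.

\emph{Averaging over the data.} We now drop the restriction to $\G$. Fix $v\in[s,r-\tau]$. On $\{z\le0\}$, $N_v$ counts the observations in the fixed interval $[\tau,v+\tau)$, which has mass at least $Lv$. By \eqref{eq:hoeffding},
\begin{equation}\label{eq:neg}
\E\big[e^{-\theta N_v}\one\{z\le0\}\big]\le g(v).
\end{equation}

For the event $\{0<z\le s\}$, write $X_i=F^{-1}(V_i)$, where $F^{-1}$ is the quantile function of $P$ and the $V_i$ are iid uniform on $(0,1)$. Condition on $V=V_{(\ell')}$, which determines $z=F^{-1}(V)$. The $n-\ell'$ variables $V_i$ that exceed $V$ are then distributed as an iid uniform sample on $(V,1)$. The count $N_v$ is the number of them that fall in the set
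\[
\{u:F^{-1}(u)\in[z+\tau,v+\tau)\}\subseteq(V,1),
\]
whose length is at least $L(v-z)$ by Assumption~\ref{ass}. Moreover $V\ge P((-\infty,z))\ge1/2+Lz$ by \eqref{eq:growth}. So this length is at least that of the possibly empty interval $(V,1/2+Lv]$.

Let $B=\#\{i:V_i\le1/2+Lv\}$. The number of $V_i$ in $(V,1/2+Lv]$ is $\max\{B-\ell',0\}$, and we have shown that, given $V$, it is stochastically smaller than $N_v$. Unconditionally, $B$ is binomial with parameters $n$ and $1/2+Lv$. Using \eqref{eq:hoeffding} and $\ell'\le n/2+1$,
\begin{equation}\label{eq:pos}
\E\big[e^{-\theta N_v}\one\{0<z\le s\}\big]\le\E e^{-\theta(B-\ell')}\le e^\theta g(v).
\end{equation}

Finally, $\tau^{-1}\int_s^\infty g(v)\,dv=g(s)$. By \eqref{eq:neg} and \eqref{eq:pos}, the expectation of \eqref{eq:cond} over $\{z\le s\}$ is at most $(1+e^\theta)g(s)$. Adding \eqref{eq:z} proves \eqref{eq:onesided}.

\subsection*{Proof of Lemma \ref{lem:IP}}

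We follow \cite{BNSV15}, and drop the subscripts $\eps,\delta$. For $N=1$ and any private $\M$, some $j$ has $\PP[\M(1)=j]\le1/T$. Then $\PP[\M(j)=j]\le e^\eps/T+\delta$, so $\inf_T\pi(1,T)\le\delta$. By induction on $N$, it suffices to prove that for all integers $b\ge2$,
\begin{equation}\label{eq:ind}
\pi(N+1,b^{T+1})\le\pi(N,T)+e^\eps/b+\delta .
\end{equation}

Identify $\{1,\dots,b^{T+1}\}$ with the words of length $T+1$ on $b$ letters, in lexicographic order. Let $\M$ be a private map on $(N+1)$-tuples of words. Given $z\in\{1,\dots,T\}^N$, draw a uniform word $y_0$. For $1\le j\le N$, let $y_j$ consist of the first $z_j$ letters of $y_0$, padded with a fixed letter. Let $\M'(z)$ be the length of the longest common prefix of $y_0$ and $\M(y_0,\dots,y_N)$ if this is defined and lies in $\{1,\dots,T\}$, and $\perp$ otherwise. For fixed $y_0$, changing one $z_j$ changes at most one input of $\M$. So $\M'$ is $(\eps,\delta)$-differentially private.

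All the $y_j$ share their first $\min z$ letters. If $\M$ returns an interior point, the common prefix therefore has length at least $\min z$. For its length to exceed $w=\max z$, the output must match letter $w+1$ of $y_0$, which is uniform and independent of $y_1,\dots,y_N$. If the input $y_0$ were replaced by a fixed word, this match would have probability at most $1/b$. By privacy, its actual probability is at most $e^\eps/b+\delta$. Thus the worst case success probability of $\M'$ is at least that of $\M$ minus $e^\eps/b+\delta$, which proves \eqref{eq:ind}.

\end{document}
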